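# Particle-mGRAD between CSMC and Particle-MALA: A short proof of the interpolation property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corenflos and Finke (2024) proved that *Particle-mGRAD* approaches (a) the *conditional sequential Monte Carlo (CSMC)* algorithm as the prior concentrates; (b) *Particle-MALA* as the prior becomes diffuse. We derive both limits from two elementary inequalities. The first bounds the distance between two multi-proposal kernels, averaged over the target, by the distance between their proposals. The second compares a product of two Gaussian densities with one of its factors. The argument needs no estimates of the particle weights and no block-matrix algebra, and it raises the exponent in the rates from $1/4$ to $1/2$ in case (a) and to $1$ in case (b). It also covers the auxiliary-variable version, *Particle-aGRAD*. For that version, the rate originally stated in case (a) is false without some regularity of the gradient. We prove a corrected bound and show that the correction is necessary.

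## 1 Introduction

### 1.1 Feynman–Kac models

We consider Markov chain Monte Carlo (MCMC) kernels on $\mathcal X^T$, where $\mathcal X:=\mathbb R^D$, whose target is

$$\pi_T(x_{1:T})\propto\prod_{t=1}^T M_t(x_t|x_{t-1})\,G_t(x_{t-1:t}).$$

The *prior dynamics* $M_t$ are Gaussian, and the *potential functions* $G_t$ are positive and differentiable.

We write $[N]:=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $\|\mu-\nu\|:=\sup_E|\mu(E)-\nu(E)|$ for the total-variation distance. For Markov kernels $K,\tilde K$ and a distribution $\pi$ of their starting point, we set

$$d_\pi(K,\tilde K):=\int\|K(\cdot|x)-\tilde K(\cdot|x)\|\,\pi(\mathrm dx).$$

### 1.2 Comparing the samplers

**The interpolation property.** The CSMC algorithm (Andrieu et al., 2010) draws $N$ particles per time step from the prior. Particle-MALA draws them near the current state, following the gradient. Particle-mGRAD, which builds on Titsias and Papaspiliopoulos (2018), uses both sources of information. The last two methods and their auxiliary-variable versions, Particle-aMALA and Particle-aGRAD, are due to Corenflos and Finke (2024), hereafter CF.

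Propositions 8 and 9 of CF quantify the two limits above for models that factorise over time. For a single proposal, the flat-prior limit of the proposal distribution had been noted by Dellaportas et al. (2015, Section 4.2).

**The existing proof.** The only proof that we know of is in Appendix E of CF. It computes determinants and inverses of $ND\times ND$ covariance matrices, expands the differences of the resulting log-densities, bounds these on specially chosen sets, and applies Pinsker's inequality. The auxiliary-variable versions need a further decomposition.

**Perturbations of 'classical' MCMC kernels.** Our starting point is known for Metropolis–Hastings kernels. Billera and Diaconis (2001) study such kernels in a target-weighted $L^1$ distance. Kamatani (2014, Lemma B.4) deduces their total-variation convergence from that of their proposals, and our Lemma 1 is a multi-proposal counterpart of that result. Averaging over the target matters here, since the corresponding uniform statement can fail for non-symmetric proposals (Łatuszyński et al., 2013, Example 4.22). For perturbations of the target, see Rudolf and Sprungk (2022) and Caprio and Johansen (2023).

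### 1.3 Contributions

Section 2 writes all five algorithms in a common form. Section 3 states the following results, which Table 1 summarises.

- **Propositions 1 and 2** give the two limits, with faster rates and a weaker moment assumption than in CF.
- **Proposition 3** shows that the Particle-aGRAD/CSMC bound must contain a term $\omega_k$ which measures the oscillation of the gradient under the prior. In particular, Part 2 of Proposition 8 of CF is false as stated.

The whole proof of Propositions 1 and 2 is in Appendix A. Appendix B proves Proposition 3, and Appendix C checks that our description of the algorithms agrees with the closed-form weights in CF. None of the arguments uses a result from the works cited above.

**Table 1.** Total-variation rates, uniform on sets whose target probability tends to one. Here $\lambda_k$ bounds the eigenvalues of the prior covariances and $\varepsilon\in(0,1)$ is arbitrary.

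| Limit | Kernels | CF | This work |
|---|---|---|---|
| $\lambda_k\to0$ | Particle-mGRAD, CSMC | $\lambda_k^{(1-\varepsilon)/4}$ | $\lambda_k^{(1-\varepsilon)/2}$ |
| $\lambda_k\to0$ | Particle-aGRAD, CSMC | $\lambda_k^{(1-\varepsilon)/4}$ (false in general) | $\lambda_k^{-\varepsilon/2}(\lambda_k^{1/2}+\omega_k)$ |
| $\lambda_k\to\infty$ | Particle-mGRAD, Particle-MALA | $\lambda_k^{-(1-\varepsilon)/4}$ | $\lambda_k^{-(1-\varepsilon)}$ |
| $\lambda_k\to\infty$ | Particle-aGRAD, Particle-aMALA | $\lambda_k^{-(1-\varepsilon)/4}$ | $\lambda_k^{-(1-\varepsilon)}$ |

## 2 Existing methodology

### 2.1 Generic algorithm

Like Propositions 8 and 9 of CF, everything below is under the following assumption, for all $t\in[T]$.

**A1.** Neither $M_t=\mathrm N(m_t,C_t)$ nor $G_t$ depends on $x_{t-1}$; $C_t$ is invertible and $G_t$ is bounded.

Fix a time step and drop its subscript, so that the corresponding factor of $\pi_T$ is $\pi\propto MG$. Let $x^{-n}$ denote $x^{0:N}$ with $x^n$ removed. Given positive transition densities $R$ and $L$ on $\mathcal X$, define

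$$q(u,x^{-n}|x^n):=R(u|x^n)\prod_{j\ne n}L(x^j|u),\qquad \bar q(x^{-n}|x^n):=\int q(u,x^{-n}|x^n)\,\mathrm du .$$

Such two-stage proposals go back to Tjelmeland (2004).

> **Algorithm 1 (generic update).** Given $x^0\in\mathcal X$ and $\theta\in\{0,1\}$:
>
> 1. sample $u\sim R(\cdot|x^0)$, and then $x^1,\dots,x^N$ independently from $L(\cdot|u)$;
> 2. for $n=0,\dots,N$, set $w^n:=\pi(x^n)\,q(u,x^{-n}|x^n)$ (*auxiliary* version) or $w^n:=\pi(x^n)\,\bar q(x^{-n}|x^n)$ (*marginal* version);
> 3. for $n\in[N]$, return $x^n$ with probability $w^n/Z^n$, where $Z^n:=\sum_{j=0}^Nw^j-\theta\,(w^0\wedge w^n)$; with the remaining probability, return $x^0$.

### 2.2 Special cases

Let $\delta>0$ be the step size and let $\kappa\in\{0,1\}$ indicate whether gradients are used. Put $s:=\delta/2$, $g:=\kappa\nabla\log G$ and

$$M'(y|u)\propto \mathrm N(y;m,C)\,\mathrm N(y;u,sI).$$

- **Particle-aGRAD and Particle-mGRAD** are the auxiliary and marginal versions with $R(\cdot|x)=\mathrm N(x+sg(x),sI)$ and $L=M'$.
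- **Particle-aMALA and Particle-MALA** are the auxiliary and marginal versions with $R(\cdot|x)=\mathrm N(x+sg(x)-\kappa sC^{-1}(x-m),sI)$ and $L(\cdot|u)=\mathrm N(u,sI)$.
- **CSMC** has $L(\cdot|u)=M$ and $w^n\propto G(x^n)$. It is therefore the marginal version for *any* $R$. It is also the auxiliary version for any $R$ *that does not depend on $x$*.

Under A1, Algorithms 1, 3, 4, 6 and 7 of CF apply these updates independently at each time step, with $\theta=0$ for $t<T$ and $\theta=1$ for $t=T$. This can be seen as follows.

1. The ancestor indices affect neither proposals nor weights. By symmetry, the reference particle can be given the label $0$.
2. The auxiliary weights in CF are $\pi(x^n)R(u|x^n)/L(x^n|u)$. They differ from ours by the common factor $\prod_{j=0}^NL(x^j|u)$. The marginal weights agree by Appendix C.
3. At time $T$, the forced move (Liu, 1996; Chopin and Singh, 2013) selects $n\neq0$ with probability $\frac{W^n}{1-W^0}\bigl(1\wedge\frac{1-W^0}{1-W^n}\bigr)$, where $W^n:=w^n/\sum_jw^j$. This is $w^n/Z^n$ with $\theta=1$.
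4. At times $t<T$, backward sampling (Whiteley, 2010) multiplies $w^n$ by a time-$(t+1)$ factor which, under A1, does not depend on $n$. This gives $\theta=0$.

## 3 Interpolation between CSMC and Particle-MALA/Particle-aMALA

### 3.1 Rates of convergence

We use two further assumptions, again for all $t\in[T]$.

**A2.** There are $c_0,c_1\geq0$ such that $|g_t(x)|\le c_0+c_1|x|$ for all $x\in\mathcal X$.

**A3.** $\int|x|\,G_t(x)\,\mathrm dx<\infty$.

Assumption A2 is as in CF. In place of A3, they assume that $\int|x|^2G_t(x)\,\mathrm dx<\infty$, which is stronger because $G_t$ is bounded.

The prior covariances $C_{t,k}$ now depend on an index $k\geq1$, whilst $D,T,N,\kappa,\delta_t,m_t$ and $G_t$ are fixed. We write $\pi_{T,k}$ for the target and $d_k:=d_{\pi_{T,k}}$. In the names of the kernels on $\mathcal X^T$, we omit $k$ and the prefix 'Particle'. Finally, let

$$\omega_k:=\sum_{t=1}^T\ \inf_{b\in\mathbb R^D}\int|g_t(x)-b|\;\mathrm N(\mathrm dx;m_t,C_{t,k}).$$

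**Proposition 1 (highly informative prior).** *Assume A1–A2, and that all eigenvalues of $C_{1,k},\dots,C_{T,k}$ are at most $\lambda_k\to0$. Then*

1. $d_k(P_{\rm mGRAD},P_{\rm CSMC})\in\mathrm O(\lambda_k^{1/2})$;
2. $d_k(P_{\rm aGRAD},P_{\rm CSMC})\in\mathrm O(\lambda_k^{1/2}+\omega_k)$.

**Proposition 2 (weakly informative prior).** *Assume A1–A3, and that all eigenvalues of $C_{1,k},\dots,C_{T,k}$ are at least $\lambda_k\to\infty$. Then*

1. $d_k(P_{\rm mGRAD},P_{\rm MALA})\in\mathrm O(\lambda_k^{-1})$;
2. $d_k(P_{\rm aGRAD},P_{\rm aMALA})\in\mathrm O(\lambda_k^{-1})$.

**Remark 1 (uniform bounds).** CF state their results as suprema over sets $F_{T,k}$ with $\pi_{T,k}(F_{T,k})\to1$. To obtain this form from either proposition, take any $\tau_k\to\infty$. Let $F_{T,k}$ consist of those $x_{1:T}$ at which

$$\|P(\cdot|x_{1:T})-\tilde P(\cdot|x_{1:T})\|\le\tau_k\,d_k(P,\tilde P)$$

holds for both pairs $(P,\tilde P)$ in that proposition. Markov's inequality gives $\pi_{T,k}(F_{T,k})\ge1-2/\tau_k\to1$. Choosing $\tau_k=\lambda_k^{-\varepsilon/2}$ in Proposition 1 and $\tau_k=\lambda_k^{\varepsilon}$ in Proposition 2 yields the last column of Table 1. This implies Part 1 of Proposition 8 and both parts of Proposition 9 of CF (which are trivial for $\varepsilon\ge1$).

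### 3.2 Regularity of the gradient

The remaining claim, Part 2 of Proposition 8 of CF, follows from Remark 1 with $\tau_k=\lambda_k^{-\varepsilon/8}$ whenever

$$\omega_k\in\mathrm O(\lambda_k^{\gamma})\quad\text{for every }\gamma<1/4. \tag{1}$$

This condition is mild. Suppose that $|g_t(x)-g_t(m_t)|\le c|x-m_t|^\alpha$ near $m_t$, for all $t$ and some $\alpha\in(0,1]$. By A2, the left-hand side is then at most $c'(|x-m_t|^\alpha+|x-m_t|)$ everywhere, so that $\omega_k\in\mathrm O(\lambda_k^{\alpha/2})$. Hence $\alpha=1/2$ suffices for (1). If each $G_t$ is twice differentiable at $m_t$, or if $\kappa=0$, both parts of Proposition 1 have the rate $\lambda_k^{1/2}$.

However, $\omega_k$ cannot be removed.

**Proposition 3 (necessity of $\omega_k$).** *In the setting of Proposition 1, let $T=1$. There are $c,c'>0$ such that, for any sets $F_k$ with $\pi_{1,k}(F_k)\to1$ and all large $k$,*

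$$\sup_{x\in F_k}\|P_{\rm aGRAD}(\cdot|x)-P_{\rm CSMC}(\cdot|x)\|\ge c\,\omega_k-c'\lambda_k^{1/2}.$$

Thus, for $T=1$, Part 2 of Proposition 8 of CF holds if and only if (1) does.

**Example 1 (counterexample).** Let $D=T=\kappa=1$, $m=0$, $C_k=\lambda_k$ and $G(x)=\exp(-\frac45|x|^{5/4})$. Then $G$ is continuously differentiable, $g(x)=-\operatorname{sign}(x)|x|^{1/4}$, and all the assumptions of CF hold. By scaling, $\omega_k$ is a fixed positive multiple of $\lambda_k^{1/8}$. Proposition 3 therefore rules out the rate $\lambda_k^{(1-\varepsilon)/4}$ for every $\varepsilon<1/2$.

The step of the original proof which fails is the bound on $\widetilde E^n$ in Appendix E.5 of CF. That quantity depends on the differences $g(x^n)-g(x^0)$, which a growth condition does not make small.

## 4 Conclusion

### 4.1 Summary

Once distances are averaged over the target, it is enough to compare proposals. The two limits then come from the same fact: $M'$ is a product of two Gaussian densities, and it is close to whichever factor is much narrower than the other.

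### 4.2 Limitations

We retain the factorisation assumption A1. Our sets $F_{T,k}$ are defined implicitly. This is all that the statements in CF require, but their proof uses explicit sets. Finally, we have shown that (1) is necessary only for $T=1$.

## References

Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society: Series B*, 72(3):269–342.

Billera, L. J. and Diaconis, P. (2001). A geometric interpretation of the Metropolis–Hastings algorithm. *Statistical Science*, 16(4):335–339.

Caprio, R. and Johansen, A. M. (2023). A calculus for Markov chain Monte Carlo: studying approximations in algorithms. arXiv:2310.03853.

Chopin, N. and Singh, S. S. (2013). On particle Gibbs sampling. arXiv:1304.1887v1.

Corenflos, A. and Finke, A. (2024). Particle-MALA and Particle-mGRAD: Gradient-based MCMC methods for high-dimensional state-space models. arXiv:2401.14868.

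Dellaportas, P., Plataniotis, A., and Titsias, M. K. (2015). Scalable inference for a full multivariate stochastic volatility model. arXiv:1510.05257.

Kamatani, K. (2014). Efficient strategy for the Markov chain Monte Carlo in high-dimension with heavy-tailed target probability distribution. arXiv:1412.6231.

Łatuszyński, K., Roberts, G. O., and Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *Annals of Applied Probability*, 23(1):66–98.

Liu, J. S. (1996). Peskun's theorem and a modified discrete-state Gibbs sampler. *Biometrika*, 83(3):681–682.

Rudolf, D. and Sprungk, B. (2022). Robust random walk-like Metropolis–Hastings algorithms for concentrating posteriors. arXiv:2202.12127.

Titsias, M. K. and Papaspiliopoulos, O. (2018). Auxiliary gradient-based sampling algorithms. *Journal of the Royal Statistical Society: Series B*, 80(4):749–767.

Tjelmeland, H. (2004). Using all Metropolis–Hastings proposals to estimate mean values. Preprint 4/2004, Norwegian University of Science and Technology.

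Whiteley, N. (2010). Contribution to the discussion of Andrieu et al. (2010). *Journal of the Royal Statistical Society: Series B*, 72(3):306–307.

## A Proof of Propositions 1 and 2

### A.1 From proposals to kernels

The selection probabilities $w^n/Z^n$ are not Lipschitz in the weights. They become Lipschitz when multiplied by $w^0$, and integration against the target supplies exactly this factor.

**Lemma 1.** *Let $P$ and $\tilde P$ be the kernels of Algorithm 1 for $(R,L)$ and $(\tilde R,\tilde L)$, with the same $\pi$ and $\theta$, and either both auxiliary or both marginal. Let $X\sim\pi$ and $U\sim R(\cdot|X)$. Then*

$$d_\pi(P,\tilde P)\le4(N+1)\Bigl[d_\pi(R,\tilde R)+N\,\mathbb E\|L(\cdot|U)-\tilde L(\cdot|U)\|\Bigr].$$

**Proof.** For $w\in(0,\infty)^{N+1}$ and $n\in[N]$, let $f^n(w):=w^0w^n/Z^n$. Since $Z^n\ge w^0$ and $Z^n\ge w^1+\dots+w^N$, we have

$$\frac{w^0}{Z^n}\le1\qquad\text{and}\qquad\sum_{n=1}^N\frac{w^n}{Z^n}\le1.$$

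As a function of any one coordinate $w^j$, $Z^n$ is continuous and piecewise affine with slopes in $\{0,1\}$. Hence, apart from finitely many values of $w^j$,

$$\sum_{n=1}^N|\partial_jf^n|\le\sum_{n=1}^N\frac{\partial_j(w^0w^n)}{Z^n}+\sum_{n=1}^N\frac{w^0}{Z^n}\,\frac{w^n}{Z^n}\le2 .$$

Changing one coordinate at a time gives

$$\sum_{n=1}^N|f^n(w)-f^n(\tilde w)|\le2\sum_{j=0}^N|w^j-\tilde w^j|. \tag{2}$$

Now let $w,\tilde w$ be the weights of the two auxiliary algorithms. For any Borel set $E$ that does not contain $x^0$,

$$\pi(x^0)P(E|x^0)=\int\sum_{n=1}^Nf^n(w)\,\mathbb I\{x^n\in E\}\,\mathrm du\,\mathrm dx^{1:N},$$

and likewise for $\tilde P$. Such sets suffice to compute $\|P(\cdot|x^0)-\tilde P(\cdot|x^0)\|$, because we may pass to complements. Using (2) and integrating over $x^0$, we obtain

$$d_\pi(P,\tilde P)\le2\sum_{j=0}^N\int|w^j-\tilde w^j|\,\mathrm du\,\mathrm dx^{0:N}=4(N+1)\,d_\pi(q,\tilde q).$$

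Indeed, $|w^j-\tilde w^j|=\pi(x^j)\,|q-\tilde q|(u,x^{-j}|x^j)$ has integral $2d_\pi(q,\tilde q)$ for every $j$.

For the marginal algorithms, the same argument applies without $u$. It gives the same bound, because integrating out $u$ cannot increase the distance between the proposals.

Finally, turn $q$ into $\tilde q$ by replacing the $N$ factors $L$ one at a time and then replacing $R$. The triangle inequality bounds $d_\pi(q,\tilde q)$ by the bracket in the statement. ∎

### A.2 Products of Gaussian densities

By whitening and rotating, a Gaussian shift reduces to one dimension. With $\rho:=|\Sigma^{-1/2}h|$, this gives

$$\|\mathrm N(\mu+h,\Sigma)-\mathrm N(\mu,\Sigma)\|=\int_{-\rho/2}^{\rho/2}\mathrm N(z;0,1)\,\mathrm dz\le|\Sigma^{-1/2}h|. \tag{3}$$

**Lemma 2.** *The probability density $\nu(y)\propto\mathrm N(y;\mu_1,\Sigma_1)\,\mathrm N(y;\mu_2,\Sigma_2)$ satisfies*

$$\|\nu-\mathrm N(\mu_1,\Sigma_1)\|\le|\Sigma_1^{1/2}\Sigma_2^{-1}(\mu_2-\mu_1)|+\tfrac12\operatorname{tr}(\Sigma_2^{-1}\Sigma_1).$$

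**Proof.** We have $\nu=\mathrm N(\mu_1+\Sigma z,\Sigma)$, where $z:=\Sigma_2^{-1}(\mu_2-\mu_1)$ and $\Sigma:=(\Sigma_1^{-1}+\Sigma_2^{-1})^{-1}\preceq\Sigma_1$. By (3),

$$\|\nu-\mathrm N(\mu_1,\Sigma)\|\le|\Sigma^{1/2}z|\le|\Sigma_1^{1/2}z|.$$

Next, let $\psi(y):=\frac12(y-\mu_1)^{\mathrm T}\Sigma_2^{-1}(y-\mu_1)\geq0$. The density $\mathrm N(y;\mu_1,\Sigma)$ is the normalisation of $\mathrm e^{-\psi(y)}\mathrm N(y;\mu_1,\Sigma_1)$, whose mass is at most one. It is therefore at least $(1-\psi(y))\,\mathrm N(y;\mu_1,\Sigma_1)$, so that

$$\|\mathrm N(\mu_1,\Sigma)-\mathrm N(\mu_1,\Sigma_1)\|\le\int\psi(y)\,\mathrm N(\mathrm dy;\mu_1,\Sigma_1)=\tfrac12\operatorname{tr}(\Sigma_2^{-1}\Sigma_1).$$

Adding the two bounds gives the result. ∎

### A.3 The two limits

By Section 2.2, the target and the kernels are products over time. The total-variation distance between product measures is at most the sum of the distances between their factors. It thus suffices to treat one time step, with either value of $\theta$. We drop the subscripts $t$ and $k$.

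In Lemma 1, $(R,L)$ will always be the Particle-aGRAD/Particle-mGRAD pair, so that $L=M'$. By A2,

$$\mathbb E|U-m|\le\mathbb E|X-m|+s\,(c_0+c_1\mathbb E|X|)+\sqrt{sD}. \tag{4}$$

**Proof (of Proposition 1).** As $G$ is bounded and continuous, $\int G\,\mathrm dM\to G(m)>0$. Hence $\pi\le cM$ for some $c$ independent of $k$. Thus $\mathbb E|X-m|\le c\sqrt{D\lambda}$, and (4) is bounded in $k$. Lemma 2, with the prior as the first factor, gives

$$\mathbb E\|M'(\cdot|U)-M\|\le\frac{\lambda^{1/2}}{s}\,\mathbb E|U-m|+\frac{D\lambda}{2s}\in\mathrm O(\lambda^{1/2}). \tag{5}$$

For Part 1, represent CSMC as the marginal algorithm with $\tilde R=R$ and apply Lemma 1.

For Part 2, represent it as the auxiliary algorithm with $\tilde R=\mathrm N(m+sb,sI)$, where $b\in\mathbb R^D$ is arbitrary. By (3),

$$d_\pi(R,\tilde R)\le s^{-1/2}\,\mathbb E|X-m|+c\,s^{1/2}\int|g-b|\,\mathrm dM .$$

Apply Lemma 1 and take the infimum over $b$. ∎

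**Proof (of Proposition 2).** Once $\lambda\ge1$, the factor $\exp(-\frac12(x-m)^{\mathrm T}C^{-1}(x-m))$ lies between $\mathrm e^{-|x-m|^2/2}$ and $1$. Hence $\pi\le cG$, where $1/c:=\int\mathrm e^{-|x-m|^2/2}G(x)\,\mathrm dx$. By A3, $\mathbb E|X|$ and (4) are bounded in $k$. Lemma 2, now with the prior as the second factor, gives

$$\mathbb E\|M'(\cdot|U)-\mathrm N(U,sI)\|\le\frac{s^{1/2}}{\lambda}\,\mathbb E|U-m|+\frac{Ds}{2\lambda}\in\mathrm O(\lambda^{-1}).$$

Let $\tilde R$ be as in Particle-aMALA/Particle-MALA. The means of $R(\cdot|x)$ and $\tilde R(\cdot|x)$ differ by $\kappa sC^{-1}(x-m)$, so (3) gives

$$d_\pi(R,\tilde R)\le \frac{s^{1/2}}{\lambda}\,\mathbb E|X-m|\in\mathrm O(\lambda^{-1}).$$

Both parts now follow from Lemma 1. ∎

## B Proof of Proposition 3

We may take $\kappa=1$, since otherwise $\omega_k=0$. We again drop the index $k$, on which no constant below depends.

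The ball $|x-m|\le\sqrt{2D\lambda}$ has $M$-probability at least $1/2$. As $G$ is bounded, positive and continuous, its $\pi$-probability stays away from zero. For large $k$, the ball therefore contains some $x\in F_k$. We compare the probabilities that the two algorithms remain at $x^0=x$.

Put $S:=\sum_{j=0}^Nw^j$ and $h^n:=\log(w^0/w^n)$. Given the weights, the probability of remaining is

$$r=\sum_{n=1}^N\Bigl(\frac{w^n}{S-w^0}-\frac{w^n}{Z^n}\Bigr)=\sum_{n=1}^N\frac{w^n\,(w^0-w^n)_+}{(S-w^0)(S-w^n)} .$$

When the $h^n$ range over a fixed bounded set, $r$ thus lies between two positive multiples of $\sum_n(h^n)_+$.

Write $u=x+sg(x)+\sqrt s\,\xi$, with $\xi\sim\mathrm N(0,I)$. As in (5), Lemma 2 allows us to draw $x^1,\dots,x^N$ independently from $M$, and independently of $\xi$, at the price of changing $\mathbb E[r]$ by $\mathrm O(\lambda^{1/2})$. The event $\Omega:=\{\max_{n\in[N]}|x^n-m|\le1\}$ then has probability $1-\mathrm O(\lambda)$. By A2, $g$ is bounded and $\log G$ is Lipschitz on the unit ball around $m$.

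**CSMC.** On $\Omega$, we have $|h^n|\in\mathrm O(|x^n-x|)$. Hence $\mathbb E[r]\in\mathrm O(\lambda^{1/2})$.

**Particle-aGRAD.** The weights are $w^n\propto G(x^n)\exp\{g(x^n)^{\mathrm T}(u-x^n)-\frac s2|g(x^n)|^2\}$. With $\Delta^n:=g(x^n)-g(x)$, we get, on $\Omega$,

$$h^n=-\sqrt s\,\xi^{\mathrm T}\Delta^n+\tfrac s2|\Delta^n|^2+\mathrm O(|x^n-x|).$$

On $\Omega\cap\{|\xi|\le1\}$, all the $h^n$ are bounded, so that $r\ge c_2(-\xi^{\mathrm T}\Delta^1)_+-\mathrm O(|x^1-x|)$ for some $c_2>0$. Rotational symmetry of $\xi$ then gives, for some $c>0$,

$$\mathbb E[r]\ge c\,\mathbb E\bigl[|\Delta^1|\,\mathbb I_\Omega\bigr]-\mathrm O(\lambda^{1/2})\ge c\,\omega-\mathrm O(\lambda^{1/2}).$$

The last step uses that $\mathbb E|\Delta^1|\ge\omega$ (take $b=g(x)$), and that $\mathbb E[|\Delta^1|\,\mathbb I_{\Omega^{\mathrm c}}]\in\mathrm O(\lambda^{1/2})$ by A2 and the Cauchy–Schwarz inequality.

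Evaluating both kernels on the set $\{x\}$ proves the claim. ∎

## C Integrating out the auxiliary variables

We check that the marginal weights of Algorithm 1 are those in Algorithms 4 and 7 of CF. In both cases, $L(\cdot|u)=\mathrm N(v+Au,sA)$ with $v:=(I-A)m$. Here $A:=(C+sI)^{-1}C$ for Particle-mGRAD and $A:=I$ for Particle-MALA.

Let $a$ be the mean of $R(\cdot|x^n)$, and put $y:=x^n-v$, $Y:=\sum_{j=0}^N(x^j-v)$ and $B:=(I+NA)^{-1}$. In this notation, CF use the weights $\pi(x^n)H^n$, where

$$2s\log H^n=y^{\mathrm T}(A^{-1}+B)y-Na^{\mathrm T}ABa-2y^{\mathrm T}Ba+2Y^{\mathrm T}B(a-y).$$

For $A=I$, this is their Particle-MALA expression $2\phi^{\mathrm T}(\bar x-x^n)-\frac N{N+1}|\phi|^2$, with $\phi:=a-x^n$ and $\bar x:=Y/(N+1)$.

Up to terms that depend on neither $u$ nor $n$,

$$2s\log q(u,x^{-n}|x^n)=-u^{\mathrm T}B^{-1}u+2u^{\mathrm T}(a-y+Y)-|a|^2+y^{\mathrm T}A^{-1}y .$$

Completing the square in $u$ shows that, up to terms that do not depend on $n$,

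$$2s\log\bar q(x^{-n}|x^n)=(a-y+Y)^{\mathrm T}B(a-y+Y)-|a|^2+y^{\mathrm T}A^{-1}y .$$

Since $B-I=-NAB$, the right-hand side equals $2s\log H^n+Y^{\mathrm T}BY$. The last term does not depend on $n$, so the two sets of weights are proportional. ∎
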